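# Sharp Back-off Bounds for Centred and Isotropic Exploration in Linear Tube MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the constraints of a Model Predictive Control (MPC) scheme must be tightened so that a Centred and Isotropic (CI) exploration of fixed variance is feasible at all times. We consider tube MPC with a known linear model, a stabilizing linear feedback and two-sided linear constraints. The usual back-off is proportional to the $\ell_1$ norm of the closed-loop impulse response. We prove that this norm is unavoidable if the exploration has zero third moments, and that a state-dependent skewed exploration can do polynomially better. For one input, the smallest back-off is the geometric mean of the $\ell_1$ and $\ell_\infty$ norms, up to the square root of a logarithmic factor. An explicit quantity plays the same role for several inputs. Examples show that the logarithmic factor has the right order in the worst case. The bounds also quantify the trade-off between the back-off and the first-order bias of the deterministic policy gradient.

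## I. INTRODUCTION

Reinforcement Learning (RL) can tune the parameters of an MPC scheme from closed-loop data. Deterministic policy gradient methods [1] do so by perturbing the MPC input and fitting a linear compatible critic to the observed costs. The standard critic relies on a CI perturbation, and hard constraints can destroy this property [2]. Kordabad, Esfahani and Gros [3] restore it with a Robust MPC (RMPC) scheme that moves the policy away from the constraints.

The back-off in [3] covers a perturbation of the first input, and the exploration radius is reduced whenever it does not fit. The authors note that one could instead protect the whole input profile and add a stabilizing feedback. They set the whole-profile option aside because it shrinks the feasible domain. This leaves open how much of that shrinkage is needed to keep the exploration variance constant.

The standard answer treats the exploration as an arbitrary bounded disturbance, as in persistently exciting tube MPC [4] and safe adaptive control [5]. The smallest tube for such a disturbance is governed by the $\ell_1$ norm of the impulse response [6], [7]. However, the law of an exploration is chosen by the designer and may depend on the state. This freedom is used in [8] to design probing signals under output limits, but those signals are not required to be CI. In probability theory, [9] characterizes how long a continuous martingale with normalized quadratic variation can be kept in a convex body. There the designer chooses the directions of fluctuation, whereas here the whole covariance is prescribed.

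In this paper, we bound the smallest back-off $\beta$, per unit of standard deviation, over all CI explorations of a linear tube. For one input and $q$ two-sided constraints, the result reads
$$
\sqrt{G_1G_\infty/2}\;\le\;\beta\;\le\;22\sqrt{G_1G_\infty}\;\sqrt{\frac{\log(11qN^2)}{1+\log(G_1G_\infty/G_2^2)}},
$$
where $G_p$ is the largest $\ell_p$ norm of a constraint's impulse response and $N$ is a settling time. Thus $\beta$ is close to the geometric mean of the first-input back-off $G_\infty$ underlying [3] and the whole-profile back-off $G_1$. We also treat several inputs and a limit on the skewness of the exploration. To our knowledge, no such characterization was available.

Section II sets up the problem. Section III proves the lower bound. Section IV constructs the exploration for one step, and Section V builds an invariant tube from it. Section VI shows by examples that the bounds are sharp, and Section VII concludes.

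## II. BACKGROUND

Consider the plant $s_{t+1}=A_0s_t+Ba_t$ with $a_t\in\mathbb R^m$ and constraints $|c_i^\top s_t|\le\bar y_i$, $i=1,\dots,q$. Input constraints take this form once the last input is appended to the state. Let $C$ have rows $c_i^\top$. An MPC scheme generates a nominal trajectory $(\bar s_t,\bar a_t)$ of the same model with $\bar s_0=s_0$, and the applied input is
$$
a_t=\underbrace{\bar a_t+K(s_t-\bar s_t)}_{\text{policy }\pi_\theta}+\,\sigma e_t .
$$
Here $\sigma>0$ is the size of the exploration. With $A=A_0+BK$, the scaled error $\xi_t=(s_t-\bar s_t)/\sigma$ obeys
$$
\xi_{t+1}=A\xi_t+Be_t,\qquad \xi_0=0. \tag{1}
$$
The constraint sensitivities are $g_{ik}=(c_i^\top A^kB)^\top\in\mathbb R^m$, $k\ge0$.

**Assumption 1.** $A$ is Schur stable, and some $g_{ik}$ is nonzero.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal F_t$ for the history $e_0,\dots,e_{t-1}$. Logarithms are natural.

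**Definition 1.** For $\kappa\in[0,\infty)$, a random vector $e$ is *$\kappa$-CI* if $\mathbb E[e]=0$, $\mathbb E[ee^\top]=I$, its third moments exist, and
$$
\big\|\mathbb E[e\,(e^\top Se)]\big\|\le\kappa\|S\|\quad\text{for all symmetric }S.
$$
For $\kappa=\infty$, only the mean and covariance are prescribed. An exploration $(e_t)$ is $\kappa$-CI if, for every $t$, the law of $e_t$ given $\mathcal F_t$ is almost surely (a.s.) $\kappa$-CI.

**Definition 2.** The *minimal back-off* $\beta(\kappa)$ is the infimum of all $b$ such that some $\kappa$-CI exploration yields $\|C\xi_t\|_\infty\le b$ a.s. for all $t$.

For such a $b$, imposing $|c_i^\top\bar s_t|\le\bar y_i-\sigma b$ on the nominal trajectory makes the exploration feasible at all times, with no projection. Requiring the moment conditions only given $\xi_t$ would not change $\beta$. Indeed, redrawing $e_t$ from its law given $\xi_t$ preserves the law of every $\xi_t$.

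The skewness bound $\kappa$ controls the gradient bias. Fit the critic $w^\top\nabla_\theta\pi_\theta\,(a-\pi_\theta)$ by least squares to the action-value function $Q$ minus a baseline, counting the nominal state as part of the RL state. For a CI exploration, the normal equations give
$$
\widehat{\nabla_\theta J}=\mathbb E_s\Big[\nabla_\theta\pi_\theta\;\sigma^{-1}\,\mathbb E\big[e\,Q(s,\pi_\theta+\sigma e)\mid s\big]\Big].
$$
If $e$ and the third derivatives of $Q$ in $a$ are uniformly bounded, a Taylor expansion yields
$$
\sigma^{-1}\mathbb E[e\,Q\mid s]=\nabla_aQ+\frac\sigma2\,\mathbb E\big[e\,(e^\top\nabla_a^2Q\,e)\mid s\big]+O(\sigma^2). \tag{2}
$$
The first-order bias at each state is therefore at most $\frac12\kappa\sigma\|\nabla_a^2Q\|$. For every fixed finite $\kappa$, it vanishes as $\sigma\to0$.

We will use the following quantities:
$$
\rho=\frac{\kappa+\sqrt{\kappa^2+4}}2,\qquad d_{ik}=\sup_{j,l}|g_{ik}^\top g_{jl}|,\qquad \Gamma^2=\max_i\sum_{k\ge0}d_{ik},
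$$
$$
G_\infty=\max_{i,k}\|g_{ik}\|,\qquad G_2^2=\max_i\sum_{k\ge0}\|g_{ik}\|^2,\qquad G_1=\max_i\sum_{k\ge0}\|g_{ik}\|.
$$
Note that $\rho\ge1$ and $\rho-1/\rho=\kappa$. We set $1/\rho=0$ for $\kappa=\infty$. Since $\|g_{ik}\|^2\le d_{ik}\le G_\infty\|g_{ik}\|$,
$$
G_\infty\le G_2\le\Gamma\le\sqrt{G_1G_\infty}\le G_1,
$$
and $\Gamma=\sqrt{G_1G_\infty}$ when $m=1$.

The exploration in [3] is uniform on a ball, whose radius is $\sqrt{m+2}$ at unit covariance. Its first-input back-off is $\sqrt{m+2}\,G_\infty$, and its whole-profile back-off is $\sqrt{m+2}\,G_1$.

## III. NECESSARY BACK-OFF

A centred variable of unit variance can have a small maximum only if it sometimes takes large negative values. Both the skewness bound and the constraints restrict such values. The next lemma, an elementary moment argument, measures the two effects.

**Lemma 1.** *Let $e$ be $\kappa$-CI, with $v^\top e\le h$ a.s. Then $h\ge\|v\|/\rho$. If also $|g^\top e|\le W$ a.s. for some $W>0$, then $h\ge|v^\top g|/W$.*

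*Proof.* The case $v=0$ is trivial, so rescale to $\|v\|=1$. Then $X=v^\top e$ has mean $0$ and variance $1$, which forces $h>0$. This settles the first claim for $\kappa=\infty$. For finite $\kappa$, the choice $S=vv^\top$ gives $|\mathbb EX^3|\le\kappa$, and
$$
0\le\mathbb E\big[(h-X)(X+1/h)^2\big]=h-1/h-\mathbb EX^3 .
$$
Hence $h-1/h\ge1/\rho-\rho$, that is, $h\ge1/\rho$. For the second claim,
$$
|v^\top g|=\big|\mathbb E[(h-X)\,g^\top e]\big|\le W\,\mathbb E[h-X]=Wh.\qquad\blacksquare
$$

The lower bound allows unequal and one-sided margins.

**Theorem 1.** *Under Assumption 1, suppose that a $\kappa$-CI exploration of (1) gives $-b_i^-\le c_i^\top\xi_t\le b_i^+$ a.s. for all $i,t$, where $b_i^\pm\in(0,\infty]$. Then, for every $i$,*
$$
\min\{b_i^-,b_i^+\}\ \ge\ \sum_{k\ge0}\max\left\{\frac{\|g_{ik}\|}{\rho},\ \sup_{j,l}\frac{|g_{ik}^\top g_{jl}|}{b_j^-+b_j^+}\right\}. \tag{3}
$$
*In particular,*
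$$
\beta(\kappa)\ge\max\big\{G_1/\rho,\ \Gamma/\sqrt2\big\}. \tag{4}
$$

*Proof.* Because the exploration is centred,
$$
c_j^\top A^l\xi_t=\mathbb E[c_j^\top\xi_{t+l}\mid\mathcal F_t]\in[-b_j^-,b_j^+]. \tag{5}
$$
Now $g_{jl}^\top e_t=c_j^\top A^l\xi_{t+1}-c_j^\top A^{l+1}\xi_t$ is a difference of two such numbers. Thus $|g_{jl}^\top e_t|\le b_j^-+b_j^+$ a.s. for all $j,l,t$.

Fix $i$, a horizon $T$ and $\epsilon>0$, and let $h_k$ be the $k$th summand in (3). By Lemma 1, the event $g_{ik}^\top e_t>h_k-\epsilon$ a.s. has positive probability given $\mathcal F_t$. Take $k=T-1-t$ and condition successively for $t=0,\dots,T-1$. These $T$ events then occur together with positive probability, and on their intersection
$$
b_i^+\ge c_i^\top\xi_T=\sum_{k<T}g_{ik}^\top e_{T-1-k}>\sum_{k<T}h_k-T\epsilon .
$$
Let $\epsilon\to0$ and then $T\to\infty$. The same argument with $-g_{ik}$ bounds $b_i^-$. If all margins equal $b$, then (3) gives $b\ge G_1/\rho$ and $b\ge\Gamma^2/(2b)$, which proves (4). $\blacksquare$

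For $\kappa=0$ we obtain $\beta(0)\ge G_1$. No conditionally symmetric exploration can beat the $\ell_1$ norm, even if its law depends on the entire history.

The bound survives small perturbations. Adding a term of norm at most $\delta$ to the right side of (1) changes $\xi_t$ by $O(\delta)$, uniformly in $t$, so (4) holds up to $O(\delta)$. If $\xi_t$ and $e_t$ stay bounded as $\sigma\to0$, this applies with $\delta=O(\sigma)$ to the second-order terms of a fixed smooth plant and feedback near an equilibrium. It also applies to a second-order projection correction such as the one in [3, Lemma 2].

## IV. A SKEWED CI EXPLORATION

We will keep a sum of exponentials of the predicted constraint values below a fixed level. This device comes from Spencer's balancing games [10]. Along the gradient of the sum, the exploration takes either a frequent small step uphill or a rare large step downhill. Two-point laws of this kind are the discrete analogue of the martingales studied in [11].

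In the other directions the exploration is symmetric, and is supplied by the following variant of the Gaussian rounding arguments in [12], [13]. All sums over $j$ in this section are finite.

**Lemma 2.** *Let $v_j\in\mathbb R^d$ and $w_j\ge0$. There is a symmetric, finitely supported random vector $f$ with $\mathbb E[ff^\top]=I$ such that, a.s., $\|f\|\le18\sqrt d$ and*
$$
F(f):=\sum_jw_j\big(\cosh(2v_j^\top f)-1\big)\le\sum_jw_j\big(\exp(52\|v_j\|^2)-1\big). \tag{6}
$$

*Proof.* Let $\bar F=13\sum_jw_j(\exp(4\|v_j\|^2)-1)$. By Bernoulli's inequality, $\bar F$ is at most the right side of (6). Define the compact sets
$$
\mathcal K=\{f: F(f)\le\bar F,\ \|f\|^2\le312d\},\qquad \mathcal U=\operatorname{conv}\{ff^\top:f\in\mathcal K\}.
$$
The set $\mathcal K$ is symmetric and contains $0$.

Take $X\sim\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq2I$. Then $\mathbb EF(X)\le\bar F/13$ and $\mathbb E\|X\|^2\le2d$. Markov's inequality gives $\mathbb P(X\notin\mathcal K)\le\frac1{13}+\frac1{156}=\frac1{12}$. By Cauchy–Schwarz, for every $z$,
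$$
\mathbb E\big[(z^\top X)^2\mathbf 1_{X\notin\mathcal K}\big]\le\sqrt{3/12}\;z^\top\Sigma z=\tfrac12z^\top\Sigma z .
$$
Hence $\Sigma=U+\frac12\Sigma'$, where $U=\mathbb E[XX^\top\mathbf 1_{X\in\mathcal K}]\in\mathcal U$ and $0\preceq\Sigma'\preceq\Sigma$.

Iterating from $\Sigma=2I$ gives $I=\sum_{k\ge0}2^{-k-1}U_k$ with $U_k\in\mathcal U$, so $I\in\mathcal U$. Thus $I$ is a finite convex combination of matrices $ff^\top$ with $f\in\mathcal K$. Draw $f$ with these weights and multiply it by an independent uniform sign. $\blacksquare$

For $r\ge1$, let $\zeta_r$ have the law
$$
\mathbb P(\zeta_r=1/r)=\frac{r^2}{1+r^2},\qquad \mathbb P(\zeta_r=-r)=\frac1{1+r^2}. \tag{7}
$$
Its first three moments are $0$, $1$ and $1/r-r$.

**Lemma 3.** *Let $v_j\in\mathbb R^m$, $w_j\ge0$, $d_j\ge\max_{j'}|v_j^\top v_{j'}|$ and $\ell\ge1$. Set $\gamma=2\ell^{-2}\exp(\ell)$ and*
$$
\delta_j=\frac{\|v_j\|}\rho+\frac{2d_j}\ell+(\gamma+54)\|v_j\|^2 . \tag{8}
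$$
*There is a finitely supported $\kappa$-CI vector $e$ such that, a.s., $\|e\|\le\rho+18\sqrt m$ and*
$$
\sum_jw_j\exp(v_j^\top e)\le\sum_jw_j\exp(\delta_j). \tag{9}
$$

*Proof.* Let $p=\sum_jw_jv_j$ and $V=\sum_jw_j\|v_j\|^2$. If $p=0$, take any unit vector $u$ and $r=1$. Otherwise take
$$
u=\frac p{\|p\|},\qquad \alpha=\max_j|v_j^\top u|,\qquad r=\max\left\{1,\ \min\left\{\rho,\ \frac\ell{2\alpha},\ \frac{\|p\|}{\gamma V}\right\}\right\}. \tag{10}
$$
Apply Lemma 2 in $u^\perp$ to the projections of the $v_j$, with $f=0$ if $m=1$. Set $e=\zeta u+f$, where $\zeta=\zeta_r$ is independent of $f$.

This vector is centred and isotropic, and satisfies the norm bound. By independence and the symmetry of $f$,
$$
\mathbb E[e\,(e^\top Se)]=(1/r-r)(u^\top Su)\,u .
$$
Since $1\le r\le\rho$, the vector $e$ is $\kappa$-CI.

The function $\psi(x)=\exp(x)-1-x$ is convex and nonnegative. Therefore
$$
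\psi(x+y)\le\tfrac12\psi(2x)+\tfrac12\psi(2y)\le(\cosh2x-1)+(\cosh2y-1).
$$
Using $p^\top f=0$, we obtain
$$
\sum_jw_j\big(\exp(v_j^\top e)-1\big)\le D+F(f),\qquad D:=\|p\|\zeta+\sum_jw_j\big(\cosh(2\zeta v_j^\top u)-1\big). \tag{11}
$$

Suppose first that $r>1$ and $\zeta=-r$. Then $2r\alpha\le\ell$ and $\gamma rV\le\|p\|$. For $|2x|\le\ell$ we have $\cosh2x-1\le4x^2(\cosh\ell-1)/\ell^2\le\gamma x^2$. Hence
$$
D\le-r\|p\|+\gamma r^2V\le0 .
$$

In every other case $|\zeta|=1/r\le1$. For $p\neq0$ we have $\alpha\|p\|=\max_{j'}|v_{j'}^\top p|\le\sum_jw_jd_j$, so (10) gives
$$
\frac{\|p\|}r\le\frac{\|p\|}\rho+\frac{2\alpha\|p\|}\ell+\gamma V\le\sum_jw_j\big(\delta_j-54\|v_j\|^2\big).
$$
The outer inequality also holds for $p=0$. With $\cosh x\le\exp(x^2/2)$, it follows that in all cases
$$
D\le\sum_jw_j\Big(\delta_j-54\|v_j\|^2+\exp(2\|v_j\|^2)-1\Big).
$$
Insert this bound and (6) into (11). For $x,y,z\ge0$ we have $x+(\exp y-1)+(\exp z-1)\le\exp(x+y+z)-1$, which yields (9). $\blacksquare$

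## V. THE REDUCED TUBE

To apply Lemma 3 indefinitely, we need a measure of the memory of (1). Define
$$
\|\xi\|_o=\sup_{k\ge0}\|CA^k\xi\|_\infty ,
$$
and let $N\ge1$ be an integer such that $\|A^N\xi\|_o\le\frac12\|\xi\|_o$ for all $\xi$. Such an $N$ exists: the seminorm is a norm modulo its $A$-invariant kernel, and $A^k\to0$. From now on,
$$
\Lambda=\log(11qN^2),\qquad \ell=1+\log(\Gamma^2/G_2^2).
$$

**Theorem 2.** *Under Assumption 1, for every $\kappa\in[0,\infty]$,*
$$
\max\left\{\frac{G_1}\rho,\ \frac\Gamma{\sqrt2}\right\}\ \le\ \beta(\kappa)\ \le\ \frac{G_1}\rho+22\,\Gamma\sqrt{\frac\Lambda\ell}. \tag{12}
$$
*The upper bound is met by an exploration whose conditional law is finitely supported, depends only on $\xi_t$, and satisfies $\|e_t\|\le\rho+18\sqrt m$.*

*Proof.* The lower bound is (4). For the upper bound, set
$$
M=2N^2,\qquad \vartheta=4^{-N}\le\frac1{4N},\qquad \lambda=\frac1\Gamma\sqrt{\frac{\Lambda\ell}{62}}.
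$$
The definition of $N$ gives $\|A^M\xi\|_o\le\vartheta\|\xi\|_o$, so the supremum defining $\|\xi\|_o$ is attained at some $k<M$. It also gives $\|g_{ik}\|\le2^{-\lfloor k/N\rfloor}G_\infty$, and hence $G_1\le2NG_\infty$.

Let $\delta_{ik}$ be (8) evaluated at $v_j=\lambda g_{ik}$ and $d_j=\lambda^2d_{ik}$. Since $G_2^2=\Gamma^2\exp(1-\ell)$, we have $G_2^2\le\Gamma^2/\ell$ and $\gamma G_2^2\le6\Gamma^2/\ell$. Thus, for every $i$,
$$
\sum_k\delta_{ik}\le\frac{\lambda G_1}\rho+\frac{62\lambda^2\Gamma^2}\ell=\frac{\lambda G_1}\rho+\Lambda=:\Delta .
$$
Define $\omega_{i0}=1$ and $\omega_{i,k+1}=(1+1/M)\exp(\delta_{ik})\,\omega_{ik}$. Then $1\le\omega_{ik}\le\exp(1+\Delta)$ for $k\le M$. Let
$$
\Phi(\xi)=\sum_{i=1}^q\sum_{k=0}^{M-1}\omega_{ik}\cosh(\lambda c_i^\top A^k\xi),\qquad \Phi_0=\big(qM\exp(1+\Delta)\big)^{1/(1-\vartheta)} .
$$
The convex set $\mathcal E=\{\Phi\le\Phi_0\}$ contains $0$. We show that it can be kept invariant.

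Take $\xi\in\mathcal E$, so that $\cosh(\lambda\|\xi\|_o)\le\Phi_0$. Because $\log\cosh$ is convex and vanishes at $0$,
$$
\cosh(\lambda c_i^\top A^M\xi)\le\cosh(\vartheta\lambda\|\xi\|_o)\le\Phi_0^\vartheta .
$$
Apply Lemma 3 to the vectors $\pm\lambda g_{ik}$, $k<M$, with the respective weights $\frac12\omega_{ik}\exp(\pm\lambda c_i^\top A^{k+1}\xi)$. The resulting $e$ satisfies, a.s.,
$$
\begin{aligned}
\Phi(A\xi+Be)&\le\sum_i\sum_{k=0}^{M-1}\omega_{ik}\exp(\delta_{ik})\cosh(\lambda c_i^\top A^{k+1}\xi)\\
&=\frac M{M+1}\sum_i\sum_{k=1}^{M}\omega_{ik}\cosh(\lambda c_i^\top A^k\xi)\\
&\le\frac M{M+1}\Big(\Phi_0+q\exp(1+\Delta)\,\Phi_0^\vartheta\Big)=\Phi_0 .
\end{aligned}
$$
Use this law at every step. Only countably many values of $\xi$ are reachable from $0$, so no measurability issue arises.

On $\mathcal E$ we have $\lambda\|C\xi\|_\infty\le\log(2\Phi_0)\le(\Delta+\Lambda)/(1-\vartheta)$, since $1+\log(2qM)\le\Lambda$. Therefore
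$$
\|C\xi\|_\infty\le\frac{G_1/\rho+2\sqrt{62}\,\Gamma\sqrt{\Lambda/\ell}}{1-\vartheta}\le\frac{G_1}\rho+\frac23G_\infty+21\,\Gamma\sqrt{\frac\Lambda\ell},
$$
where we used $\vartheta\le\frac14$ and $\vartheta G_1\le G_\infty/2$. Finally, $G_\infty\le G_2\le\Gamma\sqrt{\Lambda/\ell}$. $\blacksquare$

We note three consequences.

1. If $\Gamma/G_2\ge(qN)^\epsilon$ for some $\epsilon>0$, then $\Lambda/\ell\le\max\{3,1/\epsilon\}$. In that case $\beta(\kappa)$ equals $\Gamma+G_1/(1+\kappa)$ up to a factor depending only on $\epsilon$.
2. Along any family of systems with $\Gamma\sqrt\Lambda/G_1\to0$, we have $\beta(\kappa)/G_1\to1/\rho$ for each fixed $\kappa$. By (2), this is the exact asymptotic trade-off between the back-off and the worst-case first-order bias.
3. The choice $\rho=G_1/\Gamma$ gives a bounded exploration whose back-off is at most $\Gamma(1+22\sqrt{\Lambda/\ell})$. The reduced tube is thus compatible with the vanishing bias in (2).

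## VI. EXAMPLES

We give four single-input examples. The first shows that neither constant in the lower bound can be raised.

**Proposition 1.** *For $\xi_{t+1}=\mu\xi_t+e_t$ with $0\le\mu<1$ and $C=1$,*
$$
\beta(\kappa)=\max\left\{\frac1{\rho(1-\mu)},\ \frac1{\sqrt{1-\mu^2}}\right\}.
$$

*Proof.* Call the right side $b$. Its first term is necessary by (4), and its second because $\mathbb E\xi_t^2\to1/(1-\mu^2)$.

For $0\le\xi\le b$, use $e=\zeta_r$ with $r=\max\{1,1/(b-\mu\xi)\}$. Then $\mu\xi+1/r\le b$. We have $r\le\rho$ because $b-\mu\xi\ge(1-\mu)b\ge1/\rho$. We have $r\le b+\mu\xi$ because $b\ge1$ and $b^2-\mu^2\xi^2\ge1$. Thus $e$ is $\kappa$-CI and the next state lies in $[-b,b]$. For $\xi<0$, reverse the signs. $\blacksquare$

Here $\beta(\kappa)=G_1/\rho$ whenever $\rho^2\le(1+\mu)/(1-\mu)$, and $\beta(\infty)/\Gamma=(1+\mu)^{-1/2}\to1/\sqrt2$ as $\mu\to1$.

As an illustration, take the model $s^+=0.97s+0.1a$ from [3], with $K=0$ and a two-sided state bound as the only constraint.

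| Exploration of variance $\sigma^2$ | Smallest state back-off |
|---|---|
| Independent and uniform | $5.77\,\sigma$ |
| Best with $\kappa=0$ | $3.33\,\sigma$ |
| Best with $\kappa\ge8$ | $0.41\,\sigma$ |

In the remaining examples the plant is the shift register $s_t=(a_{t-1},\dots,a_{t-n})$. For $K=0$, its impulse responses are the rows of $C$, and we take $N=n$.

For $n$ a power of two, the Golay–Rudin–Shapiro sequences $\phi,\phi'\in\{\pm1\}^n$ satisfy [14]
$$
\Big|\sum_{k=0}^{n-1}\phi_kz^k\Big|^2+\Big|\sum_{k=0}^{n-1}\phi'_kz^k\Big|^2=2n\qquad\text{for }|z|=1. \tag{13}
$$
We extend them by zero to other indices. The second example uses them to obtain polynomial gaps that no choice of $K$ removes.

**Proposition 2.** *Let $c_1=\phi$, $c_2=\phi'$ and $c_3=(\sqrt n,0,\dots,0)$. Every stabilizing $K$ has*
$$
\beta(\kappa)\ge\max\{n/\rho,\ n^{3/4}/\sqrt2\},
$$
*while $K=0$ has $G_\infty=G_2=\sqrt n$ and $\beta(\kappa)\le n/\rho+44n^{3/4}$.*

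*Proof.* Let $\chi$ be the closed-loop response of the plant input to a unit impulse in $e$, so that $\chi_0=1$. Then $g_{1k}=(\phi*\chi)_k$, $g_{2k}=(\phi'*\chi)_k$ and $g_{30}=\sqrt n$. By (13), the autocorrelations of $\phi$ and $\phi'$ cancel at every nonzero lag. Hence
$$
\sum_k(\phi_kg_{1k}+\phi'_kg_{2k})=2n\chi_0=2n .
$$
Thus $G_1\ge n$ and $G_\infty\ge\sqrt n$, and (4) applies.

For $K=0$ both are equalities, and $G_2=\sqrt n$. Then $\ell=1+\frac12\log n$ and $\Lambda=\log(33n^2)\le4\ell$, so (12) gives the upper bound. $\blacksquare$

For this plant, the first-input back-off and the standard deviation of the constraint values are of order $n^{1/2}$ when $K=0$. Yet the best linear tube has size of order $n^{3/4}$ for CI exploration, and of order $n$ for symmetric CI exploration.

The third example shows that $\sqrt{\Lambda/\ell}$ is the correct worst-case factor. Its form resembles the Poisson regime of Bennett's inequality [15].

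**Proposition 3.** *Let $K=0$, and let $j$ be an integer with $1\le j\le n/4$. Let the rows of $C$ be $\sqrt{j/n}\,(1,\dots,1)$ and all vectors in $\{0,\pm1\}^n$ with exactly $j$ nonzero entries. Then*
$$
\ell=1+\tfrac12\log(n/j),\qquad j\le\Lambda/\ell\le7j,\qquad \beta(\infty)\ge\tfrac14\,\Gamma\sqrt{\Lambda/\ell}.
$$

*Proof.* We have $G_\infty=1$, $G_2^2=j$, $\Gamma^2=G_1=\sqrt{nj}$ and $q=1+2^j\binom nj$. The estimates $n\le\binom nj$ and $j\log(n/j)\le\log\binom nj\le j+j\log(n/j)$ give $j\ell\le\Lambda\le7j\ell$.

Suppose a CI exploration has back-off $b$. Since
$$
\mathbb E[(e_t+b/j)(e_t-j/b)\mid\mathcal F_t]=0,
$$
the conditional law of $e_t$ cannot be concentrated on $[-b/j,\,j/b)$. Otherwise it would be a point mass at $-b/j$, which is not centred. So, with positive probability, each of $e_0,\dots,e_{n-1}$ is either below $-b/j$ or at least $j/b$.

The sparse rows force any $j$ of the magnitudes $|e_0|,\dots,|e_{n-1}|$ to sum to at most $b$. Hence fewer than $j$ values are below $-b/j$, and their total magnitude is at most $b$. The dense row now gives
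$$
b\sqrt{n/j}\ \ge\ \sum_{t<n}e_t\ \ge\ (n-j)\frac jb-b .
$$
Therefore $b^2\ge j^{3/2}(\sqrt n-\sqrt j)\ge j\Gamma^2/2\ge\Gamma^2\Lambda/(14\ell)$. $\blacksquare$

In this family, $\ell\geq 1$ and $\Lambda/\ell\geq 1$ can be prescribed independently, up to constant factors. It does, however, use many constraints. The last example shows that memory alone can force the logarithm.

**Proposition 4.** *Let $K=0$, $q=1$ and $c_1=\phi$, so that $\Gamma=G_2=\sqrt n$ and $\ell=1$. There is an absolute constant $c>0$ such that $\beta(\infty)\ge c\sqrt{n\log n}$ for all sufficiently large powers of two $n$.*

*Proof.* Suppose a CI exploration has back-off $b$. By (5), for $n/2\le i<n$ and $t\le n/2$,
$$
y_i(t):=\sum_{t'<t}\phi_{i-t'}e_{t'}\le b\quad\text{a.s.}
$$
We will raise a shrinking set of these predictions in successive rounds.

Put $\nu=10^{-5}$. Fix integers $\tau\ge\sqrt n$ and $t_0\le n/2-\tau$, and condition on $\mathcal F_{t_0}$. Let $\mathcal S$ be a set of at least $n^{3/4}$ indices in $[n/2,n)$, and write $X_i(t)=y_i(t)-y_i(t_0)$.

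*Claim.* For large $n$, with positive probability there is a time $t\in(t_0,t_0+\tau]$ at which $X_i(t)\ge\nu\sqrt\tau$ for at least $\nu|\mathcal S|$ indices in $\mathcal S$.

Suppose this event has probability zero. Call a time $t$ *balanced* if $|\sum_{i\in\mathcal S}\phi_{i-t}|\le|\mathcal S|/2$. By Parseval's identity and (13),
$$
\sum_t\Big(\sum_{i\in\mathcal S}\phi_{i-t}\Big)^2\le2n|\mathcal S|,
$$
so at most $8n^{1/4}$ times are unbalanced.

Let $Z_t=|\mathcal S|^{-1}\sum_{i\in\mathcal S}X_i(t)^2$, a submartingale with mean $t-t_0$. Let $T$ be the first time with $Z_t>2\tau$, capped at $t_0+\tau$. Then $\mathbb EZ_T\le\tau$, and Doob's inequality gives $\mathbb P(T=t_0+\tau)\ge\frac12$.

At a balanced time $t<T$, each sign occurs at least $|\mathcal S|/4$ times among the $\phi_{i-t}$, while at most $|\mathcal S|/8$ indices have $|X_i(t)|>4\sqrt\tau$. An outcome $|e_t|>5\sqrt\tau$ would therefore give $X_i(t+1)>\sqrt\tau$ for at least $|\mathcal S|/8$ indices. By our supposition, $|e_t|\le5\sqrt\tau$ a.s. at such times.

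Let $Y_i$ be the part of $X_i(T)$ contributed by balanced times. For large $n$,
$$
\mathbb EY_i=0,\qquad \mathbb EY_i^2\ge\tfrac12(\tau-8n^{1/4})\ge\tau/3 .
$$
Its martingale increments are bounded by $5\sqrt\tau$ and have conditional variance at most $1$. The inequality $(y+x)^4\le y^4+4y^3x+8y^2x^2+3x^4$ shows that each step adds at most $8\tau+75\tau$ to the fourth moment. Thus $\mathbb EY_i^4\le83\tau^2$, and Hölder's inequality gives
$$
\mathbb E(Y_i)_+=\tfrac12\mathbb E|Y_i|\ge\frac{(\mathbb EY_i^2)^{3/2}}{2(\mathbb EY_i^4)^{1/2}}\ge\frac{\sqrt\tau}{95}.
$$
Since $\mathbb E(X_i(T)-Y_i)^2\le8n^{1/4}=o(\tau)$, we get $\mathbb E(X_i(T))_+\ge\sqrt\tau/100$ for large $n$.

On the other hand, our supposition and Cauchy–Schwarz give, a.s.,
$$
|\mathcal S|^{-1}\sum_{i\in\mathcal S}(X_i(T))_+\le\nu\sqrt\tau+\sqrt{\nu Z_T}.
$$
Taking expectations yields $1/100\le\nu+\sqrt\nu$, which is false. This proves the claim.

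Now take $R=\lfloor(\log n)/50\rfloor$ and $\tau=\lfloor n/(2R)\rfloor$. Start at $t_0=0$ with all $n/2$ indices. Apply the claim $R$ times, restarting each round from the time and subset found in the previous one. This is allowed for large $n$, because $\tau\ge\sqrt n$, $R\tau\le n/2$ and $\nu^Rn/2\ge n^{3/4}$. With positive probability, some prediction reaches $R\nu\sqrt\tau$. Hence $b\ge R\nu\sqrt\tau\ge c\sqrt{n\log n}$. $\blacksquare$

## VII. CONCLUSION

We bounded the constraint tightening that persistent CI exploration requires in a linear tube. Symmetric exploration needs at least the $\ell_1$ norm of the impulse response. Skewed exploration reduces this to $\Gamma$, which is $\sqrt{G_1G_\infty}$ for one input, up to a factor of order $\sqrt{\Lambda/\ell}$. That factor is necessary in the worst case, and no CI exploration goes below $\Gamma/\sqrt2$.

The results assume a known model without process noise and a linear feedback inside the tube. The lower bound does not cover arbitrary nonsmooth re-planning at the scale of the exploration, which the scheme of [3] permits, or non-centred exploration with a corrected critic as in [2]. The exploration law is explicit for one input. For several inputs it relies on the existence statement of Lemma 2, and an efficient implementation remains to be developed.
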